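# Ohm's law implies the bimodal distribution of transmission eigenvalues in time-reversal symmetric networks of chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We average over networks of scatterers from the circular orthogonal ensemble without expanding in the inverse number of channels. The mean density of transmission eigenvalues is proved to approach Dorokhov's bimodal law whenever the network is asymptotically Ohmic. This means that voltage probes can divide it into parts with vanishing voltage drops without changing the average conductance to leading order. For thick, very wide slabs of a cubic lattice of cavities, with any fixed barriers and number of channels, we obtain the bimodal law with the exact conductivity $\sigma\ge0$ as prefactor. Wherever $\sigma>0$, such a slab has open channels and one-third shot noise. We do not determine when $\sigma>0$.

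## I. Introduction

Many transport properties of a phase-coherent conductor are sums over its transmission eigenvalues $T_n\in[0,1]$. The simplest is the conductance, $g=\sum_nT_n$ in units of $2e^2/h$. Dorokhov [1] predicted that in a diffusive metal this one number fixes the whole density of the $T_n$,

$$\rho(T)=\frac{\langle g\rangle}{2T\sqrt{1-T}}.\tag{1.1}$$

However thick the metal, of order $g$ channels are almost perfectly transmitted [2]. These open channels reduce the shot noise to one third of the Poisson value [3], and they have been observed with light [4].

There are two standard derivations of Eq. (1.1). The first uses the Dorokhov-Mello-Pereyra-Kumar equation [5]. It assumes that the scattering matrix is isotropic, which restricts it to wires. The rigorous work of Ref. 6 concerns this equation and its origin in a weak-disorder limit. The second derivation keeps the leading order in the inverse local conductance. In this way Nazarov [7] obtained Eq. (1.1) for conductors of any shape. For a chaotic cavity with tunnel barriers, Brouwer and Beenakker [8] identified the leading order with the planar diagrams of an integral over the unitary group (see Ref. 9 for a comparison).

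Neither derivation reaches a three-dimensional metal at fixed disorder. Consider a cubic lattice of cavities joined by $N$-channel leads, and let its size grow at fixed $N$. It is not isotropic, and diagrams of every order in $1/N$ contribute to its conductivity. One expects that they change only the prefactor in Eq. (1.1). We know of no proof of this for any finite-dimensional model at fixed disorder.

In this paper we prove it for cavities from the circular orthogonal ensemble (COE), that is, with time-reversal symmetry and without spin-orbit scattering. Theorem 1 deduces Eq. (1.1) from Ohm's law for the average conductance, with no condition on the geometry, the barriers, or the number of channels. Theorem 2 treats lattice slabs of thickness $L$ and width $W\gg L^2$, for which no hypothesis remains. The density per unit area, multiplied by $L$, tends to $\sigma/(2T\sqrt{1-T})$.

The conductivity $\sigma$ is expected to be positive in dimension $d\ge3$ when the leads conduct well [10]. (Delocalization in the related Anderson model has been announced in Ref. 11.) We do not prove that $\sigma>0$. Our result holds throughout the phase in which it is.

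The method is to replace the cavities by voltage probes [12], and then to close the probes gradually. Several ingredients are known: the relation between a single-channel probe and a random phase [13], the Poisson kernel [14], the Brownian motion of a reflection amplitude [15], and Nazarov's generating function [7]. The idea of revealing the randomness at an adaptively chosen rate is borrowed from stochastic localization [16]. The main new step is to show that Ohm's law forces the current to spread over many small amplitudes, and that this suffices for Eq. (1.1).

The general result is stated in Sec. II, and the method is set up in Sec. III. The spreading is proved in Sec. IV, and the density is computed in Sec. V. We apply the result to the lattice in Sec. VI.

## II. Networks with voltage probes

A *network* has a finite set of channels, divided into a left lead, a right lead, and a set $P$ of probes. A random unitary symmetric matrix $S_0$ maps incoming to outgoing amplitudes. Each probe $y$ is closed by a mirror, $\psi_y^{\rm in}=u_y\psi_y^{\rm out}$. The $u_y$ are uniform on the unit circle, and independent of each other and of $S_0$.

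Let $u$ be the diagonal matrix with elements $u_y$ on $P$ and $0$ on the leads. The scattering matrix of the closed network is the lead block of

$$S_0(1-uS_0)^{-1}.\tag{2.1}$$

The inverse exists almost surely, because $\det(1-uS_0)$ is a nonzero polynomial in the $u_y$. The $T_n$ are the eigenvalues of $t^\dagger t$, where $t$ is the block from the left to the right lead.

Any system of independent COE cavities joined by time-reversal symmetric barriers is of this form. Indeed, a COE matrix is distributed as $U\,{\rm diag}(u_y)\,U^{\rm T}$ with $U$ Haar distributed, and $U$ can be absorbed into $S_0$. We may use any subset of the cavities as probes and absorb the others into $S_0$.

We assign to each channel a voltage $V_x\in[0,1]$, equal to $0$ on the left lead and $1$ on the right lead. For a unitary symmetric matrix $S$ and even $j$, define

$$p_{xy}=|S_{xy}|^2,\qquad M_j(S)=\sum_{x,y}p_{xy}(V_x-V_y)^j.\tag{2.2}$$

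The matrix $p$ is symmetric, with unit row sums. If the mirrors are replaced by reservoirs at the voltages $V_y$, we obtain a classical circuit with conductances $p_{xy}$. Its mean Joule heat is

$$g_{\rm cl}=\tfrac12\langle M_2(S_0)\rangle.\tag{2.3}$$

**Theorem 1.** *Consider a sequence of networks and voltages with $g_{\rm cl}>0$, such that*

$$\text{(i)}\ \ \langle M_4(S_0)\rangle/g_{\rm cl}\to0,\qquad\text{(ii)}\ \ \langle g\rangle/g_{\rm cl}\to1.$$

*Then, for every continuous function $a$ on $[0,1]$,*

$$\frac1{\langle g\rangle}\Big\langle\sum_nT_n\,a(T_n)\Big\rangle\to\int_0^1\frac{a(T)\,dT}{2\sqrt{1-T}}.\tag{2.4}$$

As an example, take $n$ statistically identical segments in series, separated by layers of cavities, with $V=j/n$ on layer $j$. Condition (i) says that $n\to\infty$. Condition (ii) says that $\langle g\rangle$ is asymptotically $1/n$ times the average conductance of one segment. Interference within a segment is not restricted.

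In what follows, $o(\cdot)$ refers to the sequence of networks, and $K$ is an absolute constant that may change from line to line. The operator, Hilbert-Schmidt, and trace norms are $\|X\|$, $\|X\|_2$, and $\|X\|_1$. The diagonal part of $X$ is $X_{\rm d}$, and $X^*$ is the complex conjugate. We regard $V$ as a diagonal matrix.

## III. Integration by Brownian motion

### A. Gradual closing of the probes

We construct a unitary symmetric matrix $S(\tau)$, $\tau\ge\tau_0$, that leads from $S_0$ to the closed network. Define

$$c_y=1-p_{yy},\qquad m_j(y)=\sum_xp_{xy}(V_x-V_y)^j,\qquad e_y=m_2(y)\le c_y.$$

Thus $c_y$ is the coupling of channel $y$ to the others, and $e_y$ is its share of the heat $M_2$. Probe $y$ is closed at the rate

$$r_y=\frac{\eta}{\eta+e_y},\qquad \eta=e^{\tau/9}.\tag{3.1}$$

On the leads we put $r=0$. Note that $\eta/(1+\eta)\le r_y\le1$ and $r_ye_y\le\eta$ for $y\in P$. We choose $\tau_0$ such that $e^{\tau_0/9}|P|\le g_{\rm cl}$, and such that $\tau_0\to-\infty$ along the sequence.

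Let $d\xi_y$ be the increments of independent complex Brownian motions, multiplied by $\sqrt{r_y}$. Then $d\xi_y\,d\xi_z^*=\delta_{yz}r_y\,d\tau$ and $d\xi_y\,d\xi_z=0$. We define diagonal matrices $\alpha,\beta$, starting from $\alpha=1$, $\beta=0$, and the matrix $S$ by

$$d\alpha=\beta\,d\xi^*+\tfrac12r\alpha\,d\tau,\qquad d\beta=\alpha\,d\xi+\tfrac12r\beta\,d\tau,$$

$$S=(\alpha^*-S_0\beta)^{-1}(S_0\alpha-\beta^*).\tag{3.2}$$

These equations conserve $|\alpha_y|^2-|\beta_y|^2=1$, so the inverse exists. The coefficients are smooth and of linear growth, so the solution exists for all $\tau\ge\tau_0$.

Equation (3.2) attaches to each probe a lossless reciprocal barrier, with transfer matrix $\left(\begin{smallmatrix}\alpha_y&\beta_y\\ \beta_y^*&\alpha_y^*\end{smallmatrix}\right)$. Hence $S$ is unitary and symmetric. Its lead block is that of Eq. (2.1), with $u$ replaced by $w=\beta/\alpha^*$.

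Itô's formula gives $dw=d\xi/\alpha^{*2}$, where $|\alpha|^{-2}=1-|w|^2$. Each $w_y$ is a bounded martingale, so it converges and has finite quadratic variation. This forces $|w_y(\infty)|=1$. A nontrivial product over distinct probes of powers of either $w_y$ or $w_y^*$ is a bounded martingale starting at zero. Therefore, given $S_0$, the $w_y(\infty)$ are independent and uniform on the circle. *The lead block of $S$ converges to the scattering matrix of the closed network.*

We also need the Hermitian *current matrix* $A=S^\dagger VS-V$. It satisfies

$$\|A\|\le1,\qquad (SA)_{xy}=(V_x-V_y)S_{xy},\qquad A_{yy}=m_1(y),\qquad\sum_x|A_{xy}|^2=e_y.\tag{3.3}$$

The diagonal element $A_{yy}$ is the net current drawn by probe $y$. The equations of motion, derived in the Appendix, are

$$dS=S\,d\xi\,S-d\xi^*-\tfrac12\{r,S\}\,d\tau,\tag{3.4}$$

$$dA=A\,d\xi\,S+S^\dagger d\xi^*A+\big[S^\dagger rA_{\rm d}S-\tfrac12\{r,A\}\big]d\tau.\tag{3.5}$$

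We write $\mathcal Df$ for the drift of a quantity $f$. The drifts and quadratic variation rates of the individual elements of $S$ and $A$ are bounded by $K$.

### B. Estimates along the motion

**Lemma 1.** *For any network and all $\tau\ge\tau_0$,*

$$\Big\langle\sum_{y\in P}c_y^{1/3}\Big\rangle\le\frac{4g_{\rm cl}}\eta,\tag{3.6}$$

$$\langle g\rangle\le\tfrac12\langle M_2\rangle\le g_{\rm cl},\qquad\int_{\tau_0}^\infty\Big\langle\sum_zr_zA_{zz}^2\Big\rangle d\tau=g_{\rm cl}-\langle g\rangle.\tag{3.7}$$

*Under conditions (i) and (ii), uniformly for $\tau\le0$,*

$$\langle M_j\rangle\le K\eta^{j/2-1}g_{\rm cl}+o(g_{\rm cl}),\qquad j=4,6,\ldots,12.\tag{3.8}$$

*Proof.* For $x\ne y$, Eq. (3.4) gives $\mathcal Dp_{xy}=\sum_zr_zp_{xz}p_{zy}-(r_x+r_y)p_{xy}$. Expanding $(V_x-V_y)^j$ around $V_z$, we find

$$\mathcal DM_j=\sum_zr_z\sum_{i=1}^{j-1}(-1)^i\binom ji\,m_i(z)\,m_{j-i}(z).\tag{3.9}$$

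In particular $\mathcal DM_2=-2\sum_zr_zA_{zz}^2$, so that $\langle M_2\rangle\le2g_{\rm cl}$.

The diagonal of Eq. (3.4) gives $\mathcal Dc_y=-r_yc_y^2-\sum_{z\ne y}r_zp_{yz}^2$. The term of $dc_y$ that contains $d\xi_y$ is $2c_y{\rm Re}(S_{yy}d\xi_y)$. The quadratic variation rate of $c_y$ is therefore at least $2r_yc_y^2(1-c_y)$, and

$$\mathcal Dc_y^{1/3}\le-r_yc_y^{1/3}\big[\tfrac13c_y+\tfrac29(1-c_y)\big]\le-\tfrac29r_yc_y^{1/3}\le-\tfrac29c_y^{1/3}+\frac{2e_y}{9\eta}.$$

(If $c_y$ reaches zero it stays there, being a nonnegative supermartingale.) Write the left-hand side of Eq. (3.6) as $Zg_{\rm cl}/\eta$. Then $Z(\tau_0)\le1$ and $dZ/d\tau\le(4-Z)/9$, which proves Eq. (3.6).

It follows that the probes decouple as $\tau\to\infty$. Hence $\langle M_2\rangle\to2\langle g\rangle$, which proves Eq. (3.7).

Now let $j\ge4$. Hölder's inequality gives $|m_im_{j-i}|\le m_2m_{j-2}$ for $2\le i\le j-2$. Because $|V_x-V_y|\le1$, we also have $2|m_1m_{j-1}|\le m_1^2+m_2m_{j-2}$. Since $r_zm_2(z)\le\eta$, Eq. (3.9) yields

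$$\mathcal DM_j\le K\eta M_{j-2}+K\sum_zr_zA_{zz}^2.$$

The last term has mean integral $o(g_{\rm cl})$, by (ii). Initially $\langle M_j\rangle\le\langle M_4\rangle=o(g_{\rm cl})$, by (i). Induction on $j$ gives Eq. (3.8). ∎

## IV. Spreading of the current matrix

We assume (i) and (ii) in this section and the next. By Eq. (3.7) the diagonal of $A$ is small on the probes. We will show that the other elements between probes are small as well. A nonnegative function of $\tau$ is called *negligible* if its integral over every fixed bounded interval is $o(g_{\rm cl})$.

### A. Strongly linked probes

Fix $\kappa\in(0,1)$. Two distinct probes are *linked*, $x\sim y$, if $p_{xy}>\kappa$. A probe has fewer than $1/\kappa$ links. Let $\Pi(m,\kappa)$ be the set of pairs of probes $(x,y)$, with $c_x>\kappa$, that are joined by a walk of at most $m$ links. By Eq. (3.6), its mean size is $O(g_{\rm cl})$ on bounded intervals of $\tau$.

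**Lemma 2.** *For every $m\ge0$ and every $\kappa$, the average of $\sum_{(x,y)\in\Pi(m,\kappa)}|A_{xy}|^2$ is negligible.*

*Proof.* The case $m=0$ follows from Eq. (3.7), because $r_z\ge\eta/(1+\eta)$. Assume the statement for $m$ and all $\kappa$. By Eq. (3.5), the quadratic variation rate of $A_{xy}$ is

$$q_{xy}=\sum_zr_z\big(|A_{xz}|^2p_{zy}+p_{xz}|A_{zy}|^2\big).\tag{4.1}$$

Let $J$ be a bounded interval. Take a smooth $\zeta\ge0$ of compact support, equal to $1$ on $J$. Take a smooth $\chi\ge0$, equal to $0$ on $[0,\kappa/2]$ and to $1$ on $[\kappa,1]$. For probes $y_0,\ldots,y_m$ with $y_{i-1}\ne y_i$, put

$$\omega=\zeta(\tau)\,\chi(c_{y_0})\prod_{i=1}^m\chi(p_{y_{i-1}y_i}).$$

The drift of $\omega|A_{y_0y_m}|^2$ has mean integral zero. It equals $\omega q_{y_0y_m}$ plus a remainder $O(|A_{y_0y_m}|)$, with a constant that depends only on $m,\chi,\zeta$. The remainder vanishes unless $\tau$ is in the support of $\zeta$, $c_{y_0}>\kappa/2$, and the sequence is a walk for the threshold $\kappa/2$.

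We sum over all sequences. Each pair is joined by at most $(2/\kappa)^m$ such walks. The Cauchy-Schwarz inequality and the induction hypothesis show that the remainders contribute $o(g_{\rm cl})$. Therefore $\int\langle\sum\omega\,q_{y_0y_m}\rangle\,d\tau=o(g_{\rm cl})$.

Let $\tau\in J$, and let $y_0,\ldots,y_m$ be a walk for the threshold $\kappa$, with $c_{y_0}>\kappa$. Then

$$\omega\, q_{y_0y_m}\ge\frac{\kappa\eta}{1+\eta}\sum_{z\sim y_m}|A_{y_0z}|^2.$$

This proves the statement for $m+1$. ∎

### B. Leakage

Define the *leakage* of a probe $z$ by

$$\ell_z=c_z-\sum_{y\sim z}p_{zy}.$$

It is the probability of scattering into a lead, or into another probe that is not linked to $z$. Probes with little leakage dissipate little heat.

**Lemma 3.** *Let $0<\mu\le\frac12$, and let $Q$ be the set of probes with $\ell_z\le\mu$ or $r_z\le\mu$. For $\tau\le0$,*

$$\Big\langle\sum_{z\in Q}e_z\Big\rangle\le K\mu^{2/9}g_{\rm cl}+\text{negligible terms}.\tag{4.2}$$

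*The constant $K$ does not depend on $\kappa$.*

*Proof.* If $r_z\le\mu$, then $e_z\ge\eta/2\mu$. Since $e_z^2\le m_4(z)$, these probes contribute at most $2\mu M_4/\eta$. This is covered by Eq. (3.8).

Let $\hat S$ be obtained from $S$ by setting to zero all rows except those of probes with $\ell_z\le\mu$. For $\delta>0$ put

$$X_{zy}=\hat S_{zy}\,\delta\sin[(V_z-V_y)/\delta].$$

Writing the sine as a difference of exponentials shows that $\|X\|\le\delta$. From Eq. (3.3) and $x\sin x\ge x^2-x^4/6$, we have

$$\sum_{z:\,\ell_z\le\mu}e_z\le{\rm tr}\,X^\dagger\hat SA+\frac{M_4}{6\delta^2}.\tag{4.3}$$

A prime will denote restriction to the elements $(z,y)$ with $y=z$ or $y\sim z$. With $\Lambda=\sum_{z:\,\ell_z\le\mu}\ell_z$, one has $\|\hat S-\hat S'\|_2^2=\Lambda$ and $\|X-X'\|_2^2\le\delta^2\Lambda$.

Let $Y$ be obtained from $\hat S'$ by lowering to $1$ all singular values that exceed $1$. This is the Hilbert-Schmidt projection onto the convex set of contractions. That set contains $\hat S$, so $\|\hat S-Y\|_2^2\le\Lambda$. We write

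$$X^\dagger\hat S=X^\dagger(\hat S-Y)+(X-X')^\dagger Y+X'^\dagger Y$$

and use $\|A\|_2^2=M_2$ to obtain

$${\rm tr}\,X^\dagger\hat SA\le2\delta(\Lambda M_2)^{1/2}+|{\rm tr}\,X'^\dagger YA|.\tag{4.4}$$

We claim that the last term has a negligible average. Note that $\|\hat S'\|\le1+1/\kappa$, and that $Y=\hat S'f(\hat S'^\dagger\hat S')$ with $f(x)=\min(1,x^{-1/2})$. Given $\epsilon\in(0,1)$, we can replace $f$ by a polynomial, depending only on $\epsilon$ and $\kappa$, so that the resulting matrix $Y_\epsilon$ satisfies $\|Y-Y_\epsilon\|\le\epsilon$. Since $\|X'\|_2^2\le M_2$, the trace changes by at most $\epsilon M_2$.

Because $X'$ has zero diagonal, $X'^\dagger Y_\epsilon$ is supported on $\Pi(m,\kappa)$ for some fixed $m$. Hence

$$|{\rm tr}\,X'^\dagger Y_\epsilon A|\le2M_2^{1/2}\Big(\sum_{\Pi(m,\kappa)}|A_{xy}|^2\Big)^{1/2}.$$

Its average is negligible by Lemma 2. As $\epsilon$ is arbitrary, the claim follows.

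Finally, $\ell_z\le c_z$ and Eq. (3.6) give $\langle\Lambda\rangle\le4\mu^{2/3}g_{\rm cl}/\eta$. We choose $\delta^2=\eta\mu^{-2/9}$. Equations (3.8), (4.3), and (4.4) then yield Eq. (4.2). ∎

### C. Decay of the large elements

**Lemma 4.** *For every fixed $\tau\le0$, $\big\langle\sum_{x,y\in P}|A_{xy}|^4\big\rangle=o(g_{\rm cl})$.*

*Proof.* All sums in this proof run over $P$. For $0<\epsilon\le1$, define

$$a_z=\sum_x|A_{xz}|^{2+2\epsilon}\le e_z,\qquad\Xi=\sum_za_z.$$

Then $\sum|A_{xy}|^4\le\Xi\le M_2$. The function $|v|^{2+2\epsilon}$ of $v\in\mathbb C$ is twice continuously differentiable, with Hessian bounded by $2(1+\epsilon)(1+2\epsilon)|v|^{2\epsilon}$. Equations (3.5) and (4.1) give

$$\mathcal D\Xi\le2(1+\epsilon)\sum_{x,z}r_z|A_{xz}|^2\Big[(1+2\epsilon)\sum_yp_{zy}|A_{xy}|^{2\epsilon}-|A_{xz}|^{2\epsilon}\Big]+h.$$

Here $h=4(M_2\sum_zr_zA_{zz}^2)^{1/2}$ bounds the contribution of $S^\dagger rA_{\rm d}S$. Its average is negligible by Eq. (3.7).

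We split the sum over $y$. The probes $y\ne z$ that are not linked to $z$ contribute, by Hölder's inequality,

$$\sum p_{zy}|A_{xy}|^{2\epsilon}\le\Big(\sum p_{zy}|A_{xy}|^2\Big)^\epsilon\le\kappa^\epsilon.$$

The other probes have total weight $\sum p_{zy}=1-\ell_z$. For them we use Young's inequality,

$$|A_{xz}|^2|A_{xy}|^{2\epsilon}\le|A_{xz}|^{2+2\epsilon}+\epsilon|A_{xy}|^{2+2\epsilon}.$$

Since $p$ has unit row and column sums, the result is

$$\mathcal D\Xi\le-2\sum_zr_z\ell_za_z+K(\epsilon+\kappa^\epsilon)M_2+h.\tag{4.5}$$

Now $\sum_zr_z\ell_za_z\ge\mu^2\big(\Xi-\sum_{z\in Q}e_z\big)$. We insert Lemma 3 and integrate from $\tau-s$ to $\tau$, which gives

$$\limsup\frac{\langle\Xi(\tau)\rangle}{g_{\rm cl}}\le2e^{-2\mu^2s}+K\mu^{2/9}+K\mu^{-2}(\epsilon+\kappa^\epsilon).$$

The quantity in the lemma is bounded by $\langle\Xi\rangle$ and does not depend on $s,\kappa,\epsilon,\mu$. We let $s\to\infty$, $\kappa\to0$, $\epsilon\to0$, and $\mu\to0$, in that order. ∎

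## V. Density of transmission eigenvalues

### A. Generating function

Fix $\theta\in(0,1]$ and define

$$\mathcal C_{xy}=S_{xy}\cosh[\theta(V_x-V_y)],\qquad\mathcal S_{xy}=S_{xy}\sinh[\theta(V_x-V_y)].$$

The matrix $R=\mathcal C+\mathcal S=e^{\theta V}Se^{-\theta V}$ satisfies $(R^\dagger)^{-1}=\mathcal C-\mathcal S$ and $R^{-1}=R^*$. We introduce

$$B=\frac{1-R^\dagger R}{1+R^\dagger R}=-\mathcal C^{-1}\mathcal S,\qquad D=2R(1+R^\dagger R)^{-1}=(\mathcal C^\dagger)^{-1},\tag{5.1}$$

$$\Omega=\ln\det\tfrac12(1+R^\dagger R)=\ln|\det\mathcal C|.\tag{5.2}$$

The matrix $B$ is Hermitian, $D$ is symmetric, and $B^2+D^\dagger D=1$. In particular $\|\mathcal C^{-1}\|\le1$.

As $\tau\to\infty$ the probes decouple. In the polar decomposition of the lead block, each eigenchannel contributes a factor $1-T_n+T_n\cosh^2\theta$ to $|\det\mathcal C|$. Therefore

$$\lim_{\tau\to\infty}\langle\Omega\rangle=\Big\langle\sum_n\ln(1+T_n\sinh^2\theta)\Big\rangle.\tag{5.3}$$

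We show in the Appendix that

$$\mathcal D\Omega=-\sum_zr_zB_{zz}^2,\tag{5.4}$$

and that $H=B$ solves

$$dH=H\,d\xi\,D+D^\dagger d\xi^*H+\big[D^\dagger rH_{\rm d}D+B\,rH_{\rm d}B-\tfrac12\{r,H\}\big]d\tau.\tag{5.5}$$

Because $r$ and $d\xi$ vanish on the leads, Eq. (5.5) remains valid when every matrix is replaced by its $P\times P$ block. From now on we read it in this way, as a *linear* equation for $H$ with given coefficients $B$ and $D$.

**Lemma 5.** *A Hermitian solution of Eq. (5.5), with bounded initial value at time $\tau_1$, satisfies for $\tau\ge\tau_1$*

$$\langle\|H(\tau)\|_1\rangle\le\langle\|H(\tau_1)\|_1\rangle,$$

$$\Big\langle\sum_{x,y}|H_{xy}(\tau)|^4\Big\rangle\le e^{K(\tau-\tau_1)}\Big\langle\sum_{x,y}|H_{xy}(\tau_1)|^4\Big\rangle.$$

*Proof.* Let $\Psi$ be the invertible solution of $d\Psi=\Psi(d\xi\,D-\frac12r\,d\tau)$ with $\Psi(\tau_1)=1$. The substitution $H=\Psi^\dagger\tilde H\Psi$ turns Eq. (5.5) into

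$$d\tilde H/d\tau=(\Psi^\dagger)^{-1}B\,r(\Psi^\dagger\tilde H\Psi)_{\rm d}\,B\,\Psi^{-1}.$$

The right-hand side is a positive linear map of $\tilde H$, so positivity is preserved. For $H\ge0$,

$$\mathcal D\,{\rm tr}H=\sum_zr_zH_{zz}\Big[\sum_{y\in P}\big(|D_{zy}|^2+|B_{zy}|^2\big)-1\Big]\le0.$$

The first inequality follows by splitting $H(\tau_1)$ into its positive and negative parts.

The Itô term of $\sum|H_{xy}|^4$ is at most $K\sum_{x,y,z}|H_{xy}|^2|H_{xz}|^2|D_{zy}|^2$. This is at most $K\sum|H_{xy}|^4$, because the row and column sums of $|D_{zy}|^2$ do not exceed $1$. Next, the entrywise $\ell^4$ norm of a matrix is bounded by its Schatten 4-norm. For $D^\dagger rH_{\rm d}D$ and $BrH_{\rm d}B$, the latter is at most $(\sum_z H_{zz}^4)^{1/4}$. Hölder's inequality then bounds the remaining drift by $K\sum|H_{xy}|^4$, and Gronwall's inequality completes the proof. ∎

### B. Early times

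At early times the voltage drops are small, and $B$ is close to $-\theta A$. To quantify this we use the identity

$$B+\theta A=-\mathcal C^{-1}(\mathcal S-\theta SA)+\theta\,\mathcal C^{-1}(\mathcal C-S)A.\tag{5.6}$$

The elements of $\mathcal S-\theta SA$ are bounded by $K|S_{xy}||V_x-V_y|^3$, and those of $\mathcal C-S$ by $K|S_{xy}||V_x-V_y|^2$. Hence $\|B+\theta A\|_2^2\le KM_4$. The inequality $\ln x\le x-1$, applied to $D^\dagger D$ and to $\mathcal C\mathcal C^\dagger$, gives $\|B\|_2^2\le2\Omega\le\|\mathcal S\|_2^2$. It follows that

$$|\Omega-\tfrac12\theta^2M_2|\le K(M_2M_4)^{1/2}.\tag{5.7}$$

Let $E$ be the $P\times P$ block of $B+\theta A$. We estimate the first term in Eq. (5.6) by the sum of its column norms, and the second by a product of Hilbert-Schmidt norms. Since $m_6(y)^2\le c_ym_{12}(y)$, Hölder's inequality gives

$$\begin{aligned}\|E\|_1&\le K\sum_{y\in P}m_6(y)^{1/2}+K(M_2M_4)^{1/2}\\&\le K\Big(\sum_{y\in P}c_y^{1/3}\Big)^{3/4}M_{12}^{1/4}+K(M_2M_4)^{1/2}.\end{aligned}$$

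Fix $\tau_1<0$ and put $\eta_1=e^{\tau_1/9}$. By Lemma 1,

$$\big|\langle\Omega(\tau_1)\rangle-\theta^2g_{\rm cl}\big|+\langle\|E(\tau_1)\|_1\rangle\le K\eta_1^{1/2}g_{\rm cl}+o(g_{\rm cl}).\tag{5.8}$$

### C. Proof of Theorem 1

For $\tau\ge\tau_1$, we write the $P\times P$ block of $B$ as the sum $H^{(1)}+H^{(2)}$ of two solutions of Eq. (5.5). The first starts from $E(\tau_1)$. The second starts from the $P\times P$ block of $-\theta A(\tau_1)$. By Eq. (5.8) and Lemmas 4 and 5,

$$\langle\|H^{(1)}\|_1\rangle\le K\eta_1^{1/2}g_{\rm cl}+o(g_{\rm cl}),\qquad\Big\langle\sum_{x,y}|H^{(2)}_{xy}|^4\Big\rangle=o(g_{\rm cl}),$$

uniformly for $\tau_1\le\tau\le|\tau_1|$.

From Eq. (5.1) we have $|B_{zz}|\le\min(1,Kc_z^{1/2})$. Therefore

$$\sum_{z\in P}B_{zz}^2\le\|H^{(1)}\|_1+K\Big(\sum_{z\in P}c_z^{2/3}\Big)^{3/4}\Big(\sum_{z\in P}|H^{(2)}_{zz}|^4\Big)^{1/4}.$$

On the same interval the second term has average $o(g_{\rm cl})$, by Eq. (3.6). For $\tau\ge|\tau_1|$ we use Eq. (3.6) directly, which gives $\langle\sum_{z\in P}B_{zz}^2\rangle\le Kg_{\rm cl}e^{-\tau/9}$. We integrate Eq. (5.4) from $\tau_1$ to $\infty$ and find

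$$\limsup\Big|\frac1{g_{\rm cl}}\Big\langle\sum_n\ln(1+T_n\sinh^2\theta)\Big\rangle-\theta^2\Big|\le K(1+|\tau_1|)\,e^{\tau_1/18}.$$

The left-hand side does not depend on $\tau_1$, so it is zero.

The probability measures $\langle g\rangle^{-1}\langle\sum_nT_n\delta_{T_n}\rangle$ live on $[0,1]$. Every weak limit point $\nu$ thus satisfies

$$\int\frac{\ln(1+T\sinh^2\theta)}T\,d\nu(T)=\theta^2,\qquad0<\theta\le1.\tag{5.9}$$

Expansion in $\sinh^2\theta$ determines all moments of $\nu$, so Eq. (5.9) has at most one solution. The measure $dT/(2\sqrt{1-T})$ is a solution. Indeed, with $T=\cosh^{-2}x$ the integral becomes

$$\int_0^\infty\ln\frac{\cosh(x+\theta)\cosh(x-\theta)}{\cosh^2x}\,dx,$$

which vanishes at $\theta=0$ and has derivative $2\theta$. This proves Eq. (2.4). ∎

## VI. Application to a lattice of chaotic cavities

### A. Limit of a thick slab

Fix $d\ge2$ and $N\ge1$. We place independent COE cavities, with $2dN$ channels each, on the sites of $\{1,\ldots,L-1\}\times(\mathbb Z/W\mathbb Z)^{d-1}$, where $W\ge3$. Each bond carries $N$ channels and a barrier. The barrier is an arbitrary unitary symmetric $2N\times2N$ matrix, the same for all parallel bonds. The bonds that end in the layers $0$ and $L$ form the two leads. Let $\gamma(L,W)=\langle g\rangle/W^{d-1}$.

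**Theorem 2.** *(a) The conductivity $\sigma=\lim_{L\to\infty}\lim_{W\to\infty}L\gamma(L,W)$ exists and lies in $[0,N]$.*

*(b) Let $L,W\to\infty$ in such a way that $L\gamma(L,W)\to\sigma$. This is automatic if $W/L^2\to\infty$. Then, for every continuous $a$ on $[0,1]$,*

$$\frac L{W^{d-1}}\Big\langle\sum_nT_n\,a(T_n)\Big\rangle\to\sigma\int_0^1\frac{a(T)\,dT}{2\sqrt{1-T}}.\tag{6.1}$$

*(c) If $d\ge3$ and $W/L^2\to\infty$, Eq. (6.1) also holds in probability, without the average.*

*Proof.* (a) A change of rank $k$ in the scattering matrix of the bonds, or of the cavities, changes $t$ by rank at most $k$. By interlacing, it changes $\sum_nf(T_n)$ by at most $k$ times the total variation of $f$.

A slab of width $WW'$ becomes a disjoint union of slabs of width $W$ if we reconnect $O\big(L(WW')^{d-1}/W\big)$ bonds. Hence $\gamma(L,WW')-\gamma(L,W)=O(L/W)$. Interchanging $W$ and $W'$, we see that the limit $\gamma(L)$ as $W\to\infty$ exists, and that

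$$\gamma(L,W)=\gamma(L)+O(L/W).\tag{6.2}$$

The constant depends only on $d$ and $N$.

Now use some complete layers as probes, with voltage $j/L$ on layer $j$. They divide the slab into slabs of thicknesses $L_i$, where $\sum_iL_i=L$. No wave passes through an open layer. Equation (3.7) therefore gives

$$\langle g\rangle\le g_{\rm cl}=\frac{W^{d-1}}{L^2}\sum_iL_i^2\,\gamma(L_i,W).\tag{6.3}$$

(If $g_{\rm cl}=0$, then $S_0$ commutes with $V$ and $g=0$.) Thus $L^2\gamma(L)$ is subadditive. By Fekete's lemma, $L\gamma(L)$ converges to its infimum $\sigma\le\gamma(1)\le N$.

(b) If $W/L^2\to\infty$, then $L\gamma(L,W)\to\sigma$ by Eq. (6.2). If $\sigma=0$, Eq. (6.1) follows from $|\sum_nT_na(T_n)|\le g\max|a|$.

Suppose that $\sigma>0$. Choose integers $l\to\infty$ with $l=o(L)$ and $l^2=o(W)$, and take all $L_i$ between $l$ and $2l$. Then $L_i\gamma(L_i,W)\to\sigma$ uniformly in $i$. By Eq. (6.3), $g_{\rm cl}=[\sigma+o(1)]W^{d-1}/L$, which is condition (ii). Condition (i) holds because $M_4(S_0)\le(2l/L)^2M_2(S_0)$. Theorem 1 now gives Eq. (6.1).

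(c) For a polynomial $a$, resampling one cavity changes $\sum_nT_na(T_n)$ by $O(1)$. By the Efron-Stein inequality its variance is $O(LW^{d-1})$. After the normalization in Eq. (6.1) this becomes $O(L^3/W^{d-1})$, which tends to zero. Uniform approximation extends the result to continuous $a$. ∎

### B. Open channels, shot noise, and Andreev reflection

Suppose that $\sigma>0$, and take the limit of Theorem 2(b). For $0<T_0<1$, approximation of a step function by continuous functions gives

$$\frac{\langle\#\{n:T_n>T_0\}\rangle}{\langle g\rangle}\to{\rm arcosh}\big(T_0^{-1/2}\big).\tag{6.4}$$

Under the conditions of part (c), it follows that the largest transmission eigenvalue tends to $1$ in probability.

The shot-noise power is proportional to $\sum_nT_n(1-T_n)$. If one reservoir is a superconductor, the conductance at zero temperature, voltage, and magnetic field is $g_{\rm NS}=\sum_n2T_n^2/(2-T_n)^2$ [17]. Equation (6.1) yields

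$$\frac{\langle\sum_nT_n(1-T_n)\rangle}{\langle g\rangle}\to\frac13,\qquad\frac{\langle g_{\rm NS}\rangle}{\langle g\rangle}\to1.\tag{6.5}$$

These ratios are known from the leading-order theory [3,7,17]. Here they hold with no correction at any finite $N$, although $\sigma$ itself contains interference corrections of all orders.

## VII. Summary

We have represented the average over a network of COE cavities by a Brownian motion that closes voltage probes. The conductance lost along the motion is the integrated square of the probe currents. If that loss is small and the voltage drops are small, the current matrix has no dominant elements. The generating function of the transmission eigenvalues then keeps its classical value $\theta^2\langle g\rangle$, which is the bimodal law. For very wide lattice slabs with $\sigma>0$, the hypotheses follow from subadditivity.

The proof gives no rate of convergence and relies on the symmetry of the scattering matrix. For cubes, the Ohmic value of the average conductance remains a hypothesis. The range of parameters in which $\sigma>0$ is not determined here.

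## Appendix: Equations of motion

We use $d\xi\,X\,d\xi^*=d\xi^*X\,d\xi=rX_{\rm d}\,d\tau$ and $d\xi\,X\,d\xi=0$. Equation (3.2) implies

$$S+dS=(1-S\,d\xi+\tfrac12r\,d\tau)^{-1}(S-d\xi^*+\tfrac12Sr\,d\tau).$$

Expansion gives Eq. (3.4). Diagonal matrices commute, so $R=e^{\theta V}Se^{-\theta V}$ obeys the same equation.

For a fixed real diagonal matrix $v$, let $F=R^\dagger vR-v$. The Itô term is $dR^\dagger v\,dR=[R^\dagger r(F+v)_{\rm d}R+rv]\,d\tau$. The terms that contain $v$ explicitly cancel, and

$$dF=F\,d\xi\,R+R^\dagger d\xi^*F+\big[R^\dagger rF_{\rm d}R-\tfrac12\{r,F\}\big]d\tau.\tag{A1}$$

For $\theta=0$ and $v=V$ this is Eq. (3.5).

Now take $v=1$ and $\Gamma=(2+F)^{-1}$. Then

$$B=2\Gamma-1=-F\Gamma,\qquad D=2R\Gamma,\qquad F\Gamma F=F+2B,\qquad2R\Gamma R^\dagger=1+B^*.$$

The last identity uses $R^{-1}=R^*$. Itô's formula reads $dB=-2\Gamma\,dF\,\Gamma+2\Gamma\,dF\,\Gamma\,dF\,\Gamma$. Its two terms are

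$$-2\Gamma\,dF\,\Gamma=B\,d\xi\,D+D^\dagger d\xi^*B-\big[\tfrac12D^\dagger rF_{\rm d}D+\tfrac12\{r,B\}+BrB\big]d\tau,$$

$$2\Gamma\,dF\,\Gamma\,dF\,\Gamma=\big[B\,r(1+B_{\rm d})B+\tfrac12D^\dagger r(F+2B)_{\rm d}D\big]d\tau.$$

Their sum is Eq. (5.5) with $H=B$. Similarly, $d\Omega={\rm tr}\,\Gamma\,dF-\frac12{\rm tr}(\Gamma\,dF)^2$ has drift

$$\sum_zr_z\Big[\tfrac12(1+B_{zz})F_{zz}+B_{zz}-\tfrac12(1+B_{zz})(F_{zz}+2B_{zz})\Big]=-\sum_zr_zB_{zz}^2,$$

which is Eq. (5.4).

## References

1. O. N. Dorokhov, Solid State Commun. **51**, 381 (1984).
2. Y. Imry, Europhys. Lett. **1**, 249 (1986); J. B. Pendry, A. MacKinnon, and P. J. Roberts, Proc. R. Soc. London A **437**, 67 (1992).
3. C. W. J. Beenakker and M. Büttiker, Phys. Rev. B **46**, 1889 (1992).
4. I. M. Vellekoop and A. P. Mosk, Phys. Rev. Lett. **101**, 120601 (2008).
5. P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988); P. A. Mello and J.-L. Pichard, Phys. Rev. B **40**, 5276 (1989). For a review, see C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).
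6. S. Bachmann and W. De Roeck, J. Stat. Phys. **139**, 541 (2010); S. Bachmann, M. Butz, and W. De Roeck, arXiv:1204.0823.
7. Yu. V. Nazarov, Phys. Rev. Lett. **73**, 134 (1994); *Generalized Ohm's law*, cond-mat/9410011.
8. P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996), cond-mat/9604059.
9. A. L. R. Barbosa and A. M. S. Macêdo, cond-mat/0504086.
10. E. Abrahams, P. W. Anderson, D. C. Licciardello, and T. V. Ramakrishnan, Phys. Rev. Lett. **42**, 673 (1979).
11. OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint (2026), github.com/openai/math.
12. M. Büttiker, Phys. Rev. B **33**, 3020 (1986).
13. S. Pilgram, P. Samuelsson, H. Förster, and M. Büttiker, Phys. Rev. Lett. **97**, 066801 (2006).
14. P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. (N.Y.) **161**, 254 (1985); P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).
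15. M. E. Gertsenshtein and V. B. Vasil'ev, Theory Probab. Appl. **4**, 391 (1959).
16. R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).
17. C. W. J. Beenakker, Phys. Rev. B **46**, 12841 (1992).
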